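\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{innerrestate}{Restatement of Lemma}
\newenvironment{restate}[1]
  {\renewcommand\theinnerrestate{#1}\innerrestate}
  {\endinnerrestate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\Ball}{\mathbb{B}_2^d}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\rx}{\mathbf{x}}
\newcommand{\ry}{\mathbf{y}}
\newcommand{\rg}{\mathbf{g}}
\newcommand{\rN}{\mathbf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ipr}[1]{\langle #1 \rangle}
\DeclareMathOperator{\sign}{sign}

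\title{A Short Proof of the Tight Generalization Bound\\ for Large-Margin Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the asymptotically tight generalization bound of Larsen and Schalburg for large-margin halfspaces, by deducing it deterministically from a single Gaussian PAC-Bayes inequality and the minimum principle for the heat equation.
\end{abstract}

\section{Introduction}
A unit vector $w \in \Sph$ defines a halfspace classifier, which gives a point $x$ in the unit ball $\Ball$ the label $\sign(\ipr{w,x})$. Its \emph{margin} on a labeled point $(x,y) \in \Ball \times \{-1,1\}$ is $y\ipr{w,x}$. Large margins on the training data guarantee good predictions on new data, whatever the dimension $d$. This is the classic justification for Support Vector Machines~\citep{CV95}.

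To state such guarantees, let $\cD$ be a distribution over $\Ball \times \{-1,1\}$ and let $\rS \sim \cD^n$ be a training set. The error of $w$ is $\Loss_\cD(w) := \Pr_{(\rx,\ry)\sim\cD}[\sign(\ipr{w,\rx}) \neq \ry]$, where $\sign(0)=0$. Its \emph{margin loss} $\Loss^\gamma_\rS(w)$ is the fraction of training points with margin at most $\gamma$. The bounds below hold with probability at least $1-\delta$ for all $w \in \Sph$, and $c$ denotes an absolute constant. Sharpening the early work of \citet{BST99}, \citet{BM02} used Rademacher complexity to show
\[
\Loss_\cD(w) \leq \Loss^\gamma_\rS(w) + c\sqrt{\frac{1}{\gamma^2 n} + \frac{\ln(e/\delta)}{n}}.
\]

\paragraph{First-Order Bounds.}
Faster rates are possible when the margin loss is small. \citet{LST02} and \citet{McA03} obtained such rates by applying PAC-Bayes inequalities to a Gaussian perturbation of $w$. Using random projections instead, \citet{GKL20} proved
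\begin{equation}
\Loss_\cD(w) \leq \Loss^\gamma_\rS(w) + c\left(\sqrt{\Loss^\gamma_\rS(w)\left(\frac{\ln n}{\gamma^2 n} + \frac{\ln(e/\delta)}{n}\right)} + \frac{\ln n}{\gamma^2 n} + \frac{\ln(e/\delta)}{n}\right), \label{eq:gkl}
\end{equation}
along with a nearly matching lower bound. \citet{BG22} then found a short PAC-Bayes proof of~\eqref{eq:gkl}. The remaining logarithmic gap was closed by the following theorem.

\begin{theorem}[\citealp{LS25}, Theorem 2]
\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $\cD$ be any distribution over $\Ball \times \{-1,1\}$ and let $0<\delta<1$. With probability at least $1-\delta$ over $\rS \sim \cD^n$, all $w \in \Sph$ and all $n^{-1/2} \leq \gamma \leq 1$ satisfy
\[
\Loss_\cD(w) \leq \Loss^\gamma_\rS(w) + c\left(\sqrt{\Loss^\gamma_\rS(w)\left(\frac{\ln(e/\Loss^\gamma_\rS(w))}{\gamma^2 n} + \frac{\ln(e/\delta)}{n}\right)} + \frac{\ln(e\gamma^2 n)}{\gamma^2 n} + \frac{\ln(e/\delta)}{n}\right).
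\]
\end{theorem}

The square root is read as $0$ when $\Loss^\gamma_\rS(w)=0$. The only earlier proof of Theorem~\ref{thm:main} that we know of is the original one, which is far longer than the proofs of~\eqref{eq:gkl}. Recent sharp bounds for voting classifiers~\citep{Hog26} and for the output of hard-margin SVM~\citep{HK26} concern the case of zero margin loss.

\paragraph{Our Contribution.}
We prove Theorem~\ref{thm:main} in full, with $c=405$, from two short lemmas. The first is a form of the classic Gaussian PAC-Bayes inequality. The second, which is the new step, is a deterministic statement about a bounded function of one real variable. The proof uses no random projection, discretization or Rademacher complexity, and no union bound over margins or losses. Both lemmas are proved here, starting from Chernoff's bound and calculus.

Section~\ref{sec:overview} explains the idea and its relation to earlier arguments. Section~\ref{sec:main} derives the theorem from the two lemmas, whose proofs are in Sections~\ref{sec:pb} and~\ref{sec:heat}.

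\section{Proof Overview}
\label{sec:overview}
This section is only for orientation. In it we treat $\delta$ as a constant and write $\lesssim$ for inequality up to a constant factor. We abbreviate $\ell = \Loss^\gamma_S(w)$ and assume $\ell \geq 1/(\gamma^2 n)$. The quantity to bound is $\Delta = \Loss_\cD(w) - \Loss^\gamma_S(w)$.

\subsection{Previous Proofs}
Both proofs of~\eqref{eq:gkl} replace $w$ by a random classifier whose margins are those of $w$ plus noise of some variance $T$. This classifier has complexity about $1/T$, measured by the dimension of a projection or by a Kullback--Leibler divergence. The noise moves a margin by more than $\gamma/2$ with probability $e^{-\Omega(\gamma^2/T)}$, and the result is
\begin{equation}
\Delta \lesssim \sqrt{\frac{\ell}{Tn}} + \frac{1}{Tn} + e^{-\Omega(\gamma^2/T)}. \label{eq:old}
\end{equation}

\paragraph{Barriers.}
To match Theorem~\ref{thm:main}, the first term requires $1/T \lesssim \gamma^{-2}\ln(e/\ell)$. The last term is then a power of $\ell$, which does not decrease with $n$.

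\citet{LS25} saw that this noise level can still be used, because the effects of the noise on $\cD$ and on $S$ nearly cancel. They establish the cancellation by Rademacher contraction, after proving Lipschitz and monotonicity estimates for the error probabilities of a randomly rounded Johnson--Lindenstrauss transform. They control the rounded classifier by a union bound over infinitely many grids. Since the noise level depends on $\gamma$ and $\ell$, they also split margins and losses into dyadic ranges, and use a second discretization argument to compare true and empirical margin losses.

\subsection{Our Key Simplification}
We keep their noise level and their aim of exploiting cancellation, but obtain the cancellation from the PAC-Bayes inequality itself.

Let $f(\theta)$ be the true minus the empirical fraction of points with margin at most $\theta$. Both fractions increase with $\theta$, so $f \geq \Delta$ on $[0,\gamma]$. Adding Gaussian noise of variance $t$ to the margins turns $f$ into a function $F(\cdot,t)$, and $F$ solves the heat equation with initial data $f$. The last term of~\eqref{eq:old} pays for the influence on $F(\gamma/2,T)$ of the values of $f$ outside $[0,\gamma]$.

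Under the heat equation, that influence has to pass through the endpoints $0$ and $\gamma$. PAC-Bayes holds for all noise levels at once, so at the endpoints it gives $|F| \lesssim 1/\sqrt{tn}$ for every $t \leq T$. The blow-up $t^{-1/2}$ is exactly that of the heat kernel. We can therefore offset it by adding to $F$ one heat kernel of mass about $n^{-1/2}$ at each endpoint. The minimum principle then improves the last term of~\eqref{eq:old} to
\[
\left(\Delta + \frac{1}{\sqrt{Tn}}\right) e^{-\gamma^2/(8T)}.
\]
Once $e^{-\gamma^2/(8T)}$ is a small multiple of $\ell$, the part involving $\Delta$ is absorbed by the left side of~\eqref{eq:old}, and the other part by the first term on the right.

\section{Main Proof}
\label{sec:main}
We first define the smoothed losses and state the two lemmas, and then combine them.

\subsection{Setup}
Random variables are in bold, and $\rN \sim \Norm(0,1)$. Recall that $\Pr[\rN > s] \leq e^{-s^2/2}$ for $s \geq 0$. We identify a training set $S$ with the uniform distribution on its $n$ entries. For $Q \in \{\cD,S\}$, $\theta \in \R$ and $t>0$, define the margin loss and the \emph{smoothed} margin loss by
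\[
\Loss^\theta_Q(w) := \Pr_{(\rx,\ry)\sim Q}[\ry\ipr{w,\rx} \leq \theta],
\qquad
\Loss^{\theta,t}_Q(w) := \E_\rN\big[\Loss_Q^{\theta+\sqrt{t}\,\rN}(w)\big].
\]
Thus $\Loss_\cD(w) = \Loss^0_\cD(w)$. The randomness of the training set enters only through the first lemma.

\begin{lemma}
\label{lem:pb}
With probability at least $1-\delta$ over $\rS \sim \cD^n$, all $w \in \Sph$, $\theta \in [0,1]$ and $t>0$ satisfy
\begin{equation}
\left(\sqrt{\Loss^{\theta,t}_\cD(w)} - \sqrt{\Loss^{\theta,t}_\rS(w)}\right)^2 \leq \frac{4/t + 2\ln(3/\delta)}{n}. \label{eq:pb}
\end{equation}
\end{lemma}

The second lemma removes the smoothing.

\begin{lemma}
\label{lem:heat}
Let $f : \R \to [-1,1]$ be measurable, let $F(\theta,t) := \E[f(\theta+\sqrt{t}\,\rN)]$, and let $\Delta,a,\gamma,T>0$. Suppose that $f \geq \Delta$ on $[0,\gamma]$, and that $F(\theta,t) \geq -a\sqrt{T/t}$ for $\theta \in \{0,\gamma\}$ and $0<t\leq T$. Then
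\[
\Delta \leq F(\gamma/2,T) + 2(\Delta+a)\,e^{-\gamma^2/(8T)}.
\]
\end{lemma}

\subsection{Gaussian Smoothing}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a training set $S$ for which the conclusion of Lemma~\ref{lem:pb} holds, and take any $w \in \Sph$ and $n^{-1/2} \leq \gamma \leq 1$. We may assume that $\Delta := \Loss_\cD(w) - \Loss^\gamma_S(w)$ is positive. Set
\[
\ell := \max\left\{\Loss^\gamma_S(w), \frac{1}{\gamma^2 n}\right\} \leq 1,
\qquad
T := \frac{\gamma^2}{8\ln(4/\ell)},
\qquad
K := \frac{4/T + 2\ln(3/\delta)}{n},
\]
so that $e^{-\gamma^2/(8T)} = \ell/4$.

We apply Lemma~\ref{lem:heat} to $f(\theta) := \Loss^\theta_\cD(w) - \Loss^\theta_S(w)$, for which $F(\theta,t) = \Loss^{\theta,t}_\cD(w) - \Loss^{\theta,t}_S(w)$. Margin losses are nondecreasing in $\theta$, so $f \geq \Delta$ on $[0,\gamma]$. For $t \leq T$, the right side of~\eqref{eq:pb} is at most $KT/t$. Since $|p-q| \leq 2|\sqrt{p}-\sqrt{q}|$ for $p,q \in [0,1]$, we get $|F(\theta,t)| \leq 2\sqrt{KT/t}$ for $\theta \in \{0,\gamma\}$. The lemma thus applies with $a = 2\sqrt{K}$, and as $\ell \leq 1$ it gives
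\begin{equation}
\Delta \leq F(\gamma/2,T) + \frac{\ell}{2}\big(\Delta + 2\sqrt{K}\big) \leq F(\gamma/2,T) + \frac{\Delta}{2} + \sqrt{\ell K}. \label{eq:unsmooth}
\end{equation}
Next, $\Loss^{\gamma/2,T}_S(w) \leq \Loss^\gamma_S(w) + \Pr[\sqrt{T}\,\rN > \gamma/2] \leq 5\ell/4$. Hence~\eqref{eq:pb} at $(\theta,t) = (\gamma/2,T)$ yields
\[
F(\gamma/2,T) \leq \left(\sqrt{\Loss^{\gamma/2,T}_S(w)} + \sqrt{K}\right)^2 - \Loss^{\gamma/2,T}_S(w) \leq \sqrt{5\ell K} + K.
\]
Insert this in~\eqref{eq:unsmooth}. Because $K \geq 1/(\gamma^2 n)$, we have $\ell \leq \Loss^\gamma_S(w) + K$, and so
\begin{equation}
\Delta \leq 7\sqrt{\ell K} + 2K \leq 7\sqrt{\Loss^\gamma_S(w)\,K} + 9K. \label{eq:final}
\end{equation}
Finally, since $32\ln 4 < 45$,
\[
K = \frac{32\ln(4/\ell)}{\gamma^2 n} + \frac{2\ln(3/\delta)}{n} \leq 45\left(\frac{\ln(e/\ell)}{\gamma^2 n} + \frac{\ln(e/\delta)}{n}\right).
\]
On the right side of~\eqref{eq:final}, use this with $\ell \geq \Loss^\gamma_S(w)$ in the first term and with $\ell \geq 1/(\gamma^2 n)$ in the second. The theorem follows with $c = 9 \cdot 45 = 405$.
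\end{proof}

\section{PAC-Bayes Bound}
\label{sec:pb}
Here we prove Lemma~\ref{lem:pb}, using only known ideas. The argument is that of \citet{LST02} and \citet{McA03}, run with a different convex measure of deviation, as in \citet{GLLM09}. The square-root form of the binomial tail bound goes back to \citet{Oka59}. Padding the points to a common norm is a device also used by \citet{LS25}.

\begin{restate}{\ref{lem:pb}}
With probability at least $1-\delta$ over $\rS \sim \cD^n$, all $w \in \Sph$, $\theta \in [0,1]$ and $t>0$ satisfy
\[
\left(\sqrt{\Loss^{\theta,t}_\cD(w)} - \sqrt{\Loss^{\theta,t}_\rS(w)}\right)^2 \leq \frac{4/t + 2\ln(3/\delta)}{n}.
\]
\end{restate}

\begin{proof}
Map each labeled point to $z(x,y) := \big({-yx},\,1,\,\sqrt{1-\|x\|_2^2}\big) \in \R^{d+2}$, a vector of norm $\sqrt{2}$. For $v \in \R^{d+2}$ and $Q \in \{\cD,S\}$, let
\[
p_Q(v) := \Pr_{(\rx,\ry)\sim Q}[\ipr{v,z(\rx,\ry)} \geq 0],
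\qquad
H_S(v) := n\left(\sqrt{p_\cD(v)} - \sqrt{p_S(v)}\right)^2.
\]

First fix $v$ and write $p = p_\cD(v)$, so that $n\,p_\rS(v)$ is binomial with mean $np$. Suppose $p>0$. The multiplicative Chernoff bound states that $\Pr[p_\rS(v) \geq q]$ for $q \geq p$, and $\Pr[p_\rS(v) \leq q]$ for $0 \leq q \leq p$, are at most $\exp(-n(q\ln(q/p) - q + p))$. The inequality $\ln r \geq 1-1/r$ at $r=\sqrt{q/p}$ shows that $q\ln(q/p) - q + p \geq (\sqrt{q}-\sqrt{p})^2$, and this also holds at $q=0$. Therefore $\Pr[H_\rS(v) > s] \leq 2e^{-s}$ for all $s \geq 0$. The same is trivially true if $p=0$. It follows that
\[
\E_\rS\big[e^{H_\rS(v)/2}\big] = 1 + \frac12\int_0^\infty e^{s/2}\,\Pr[H_\rS(v) > s]\,ds \leq 3.
\]

Let $\rg \sim \Norm(0,I_{d+2})$ be independent of $\rS$. By Fubini's theorem and Markov's inequality, $\E_\rg[e^{H_\rS(\rg)/2}] \leq 3/\delta$ with probability at least $1-\delta$ over $\rS$. Fix such a training set $S$. For every $u \in \R^{d+2}$, shifting the Gaussian density by $u$ and applying Jensen's inequality gives
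\[
\frac{3}{\delta} \geq \E_\rg\left[\exp\left(\frac{H_S(u+\rg)}{2} - \ipr{u,\rg} - \frac{\|u\|_2^2}{2}\right)\right] \geq \exp\left(\frac{\E_\rg[H_S(u+\rg)] - \|u\|_2^2}{2}\right).
\]
Expanding the square and applying Cauchy--Schwarz to the cross term, we conclude that
\begin{equation}
n\left(\sqrt{\E_\rg[p_\cD(u+\rg)]} - \sqrt{\E_\rg[p_S(u+\rg)]}\right)^2 \leq \E_\rg[H_S(u+\rg)] \leq \|u\|_2^2 + 2\ln(3/\delta). \label{eq:allu}
\end{equation}

Given $w$, $\theta$ and $t$, take $u = \sqrt{2/t}\,(w,\theta,0)$, which has $\|u\|_2^2 \leq 4/t$. For each $(x,y)$ we have $\ipr{\rg,z(x,y)} \sim \Norm(0,2)$, so $\ipr{u+\rg,z(x,y)}$ is distributed as $\sqrt{2/t}\,(\theta + \sqrt{t}\,\rN - y\ipr{w,x})$. Hence $\E_\rg[p_Q(u+\rg)] = \Loss^{\theta,t}_Q(w)$ for both choices of $Q$, and~\eqref{eq:allu} proves the lemma.
\end{proof}

\section{Removing the Smoothing}
\label{sec:heat}
It remains to prove Lemma~\ref{lem:heat}. We add an explicit barrier to $F$ and apply the minimum principle for the heat equation. This is a classical technique (see e.g.\ \citealp[Section 2.3]{Eva10}), and we include the few lines that prove the principle.

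\begin{restate}{\ref{lem:heat}}
Let $f : \R \to [-1,1]$ be measurable, let $F(\theta,t) := \E[f(\theta+\sqrt{t}\,\rN)]$, and let $\Delta,a,\gamma,T>0$. Suppose that $f \geq \Delta$ on $[0,\gamma]$, and that $F(\theta,t) \geq -a\sqrt{T/t}$ for $\theta \in \{0,\gamma\}$ and $0<t\leq T$. Then
\[
\Delta \leq F(\gamma/2,T) + 2(\Delta+a)\,e^{-\gamma^2/(8T)}.
\]
\end{restate}

\begin{proof}
For $\theta \in \R$ and $t>0$, define
\[
B(\theta,t) := e^{-\theta^2/(2t)} + e^{-(\theta-\gamma)^2/(2t)},
\qquad
U(\theta,t) := F(\theta,t) + (\Delta+a)\sqrt{T/t}\;B(\theta,t).
\]
The claim is that $U(\gamma/2,T) \geq \Delta$. For each $s \in \R$, the kernel $k_s(\theta,t) := (2\pi t)^{-1/2}e^{-(\theta-s)^2/(2t)}$ satisfies $\partial_t k_s = \frac12\partial_\theta^2 k_s$. We have $F = \int f(s)\,k_s\,ds$, which can be differentiated under the integral because $f$ is bounded. Also, $U-F$ is a constant multiple of $k_0+k_\gamma$. So $U$ is smooth and $\partial_t U = \frac12\partial_\theta^2 U$.

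Choose $t_0 \in (0,T)$ so small that $(\Delta+a)\sqrt{T/t_0} \geq 2$. We check that $U \geq \Delta$ on three sides of the rectangle $R := [0,\gamma]\times[t_0,T]$.
\begin{itemize}
\item If $\theta \in \{0,\gamma\}$, then $B \geq 1$, so $U \geq -a\sqrt{T/t} + (\Delta+a)\sqrt{T/t} \geq \Delta$.
\item If $t=t_0$, then by the Gaussian tail bound, $\theta+\sqrt{t_0}\,\rN$ falls outside $[0,\gamma]$ with probability at most $B(\theta,t_0)$. We have $f \geq \Delta$ inside this interval and $f \geq -1 \geq \Delta-2$ outside it. Thus $F \geq \Delta - 2B$, and $U \geq \Delta$ by the choice of $t_0$.
\end{itemize}

Now let $\eps>0$ and consider a point $(\theta,t)$ minimizing $V := U + \eps t$ over $R$. If $0<\theta<\gamma$ and $t>t_0$, then $\partial_t V \leq 0$ and $\partial_\theta^2 V \geq 0$ at this point, which contradicts $\partial_t V - \frac12\partial_\theta^2 V = \eps$. The minimum is therefore attained on one of the three sides above, where $V \geq \Delta$. In particular $U(\gamma/2,T) + \eps T \geq \Delta$. Letting $\eps \to 0$ finishes the proof.
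\end{proof}

\end{document}
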